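# Optimal Voting for Power Means: A Short Geometric Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Voting rules can be compared by the expected welfare of their winners. Armstrong and Mattei proved that, for each power mean with a finite exponent, exactly one positional scoring rule is asymptotically optimal among all social choice functions. Their setting has a fixed set of alternatives and independent voters, who draw positive, tie-free utilities from a common neutral distribution satisfying a moment condition. We give a short, self-contained proof of their theorem. We attach one vector to each rule and show that the vectors of scoring rules converge to boundary points of a Euclidean ball. Uniqueness is then the equality case of the Cauchy–Schwarz inequality. The proof needs only second moments of the utilities and their Box-Cox transforms, and it gives the limiting loss of every scoring rule in closed form.

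## 1 Introduction

A ranked ballot tells us which alternatives a voter prefers, but not by how much. If the hidden utilities follow a known distribution, we can still ask which rule elects the best alternative on average. For utilitarian welfare and independent voters with a common neutral distribution, the answer is a positional scoring rule (PSR): each position is worth the expected utility of the alternative placed there [1, 4].

Armstrong and Mattei [2, Theorems 4.1 and 4.2] extended this to power means with a finite exponent, under a moment condition and as the number of voters $n$ grows. The optimal scores are the expected order statistics of transformed utilities. Every other PSR loses an amount of welfare of order $n^{-1/2}$. Their proof first linearizes the power mean. It then studies a discontinuous loss function of the matrix that counts how often each alternative appears in each position.

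*Contribution.* We reprove both theorems in full without analyzing this loss function. The only limit we take from probability is that of the expected *largest* score. The largest score is a continuous function of the tallies, and its limit is the same for every centered score vector of unit length. This symmetry forces the limiting welfare of every PSR, by a few lines of Euclidean geometry. We also shorten the linearization to one pointwise inequality whose expectation is a sum of two variances. Table 1 compares the two proofs.

| | Armstrong and Mattei [2] | This paper |
|---|---|---|
| Linearization | Taylor, Chebyshev, Cauchy–Schwarz, Hölder, power mean inequality | Taylor, Jensen |
| Gaussian limit | $m\times m$ count matrix, with full support via Birkhoff–von Neumann | The $m$ total scores |
| Ties | Shown to have limiting probability zero | No argument needed |
| Uniqueness | Construction of an open set of matrices with positive loss | Equality in Cauchy–Schwarz |
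| Limiting loss | Expectation over a Gaussian matrix | Explicit constant times $1-\cos\theta$ |

*Table 1: The two proofs for $m$ alternatives and a finite exponent. Here $\theta$ is the angle between a centered, nonconstant score vector and the centered optimal one.*

## 2 Related Work

*Utilitarian Welfare.* Weber [9] computed the limiting effectiveness of scoring systems for independent uniform utilities, where the Borda rule is asymptotically best. Our closed form extends calculations of this kind, and we claim no novelty for it in that case. Apesteguia et al. [1] and Boutilier et al. [4] identified the optimal scores as expected order statistics. The conditioning step in our Lemma 2 is their argument.

*Other Welfare Functions.* Kondratev et al. [6] derived optimal scoring rules for sums of exponentially transformed performances. The closest work is [2]. From it we take the model, the theorem, and the plan of linearizing welfare in Box-Cox coordinates, but we use none of its lemmas. That paper also invokes Young's characterization of scoring rules [10]. Its own later argument makes this dispensable, so Table 1 does not count it as a saving.

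*Limits of Large Elections.* The Gaussian limit of positional scores under uniformly random rankings is well known; see, for example, Pritchard and Wilson [7]. Linearizing a generalized mean is an instance of the delta method [5], although we need a bound in expectation rather than convergence in distribution. The geometric step in Lemma 3 is an elementary case of a classical principle: when convex functions converge, their subgradients converge wherever the limit is differentiable [8, Theorem 24.5]. We prove the case we need directly.

## 3 Model

We use the model of [2]. There are $n$ voters and a fixed set $A$ of $m\ge2$ alternatives. Voter $i$ has utility $u_i(a)>0$ for alternative $a$.

- **(A1)** The vectors $(u_i(a))_{a\in A}$ are independent, with a common distribution $D$ that is invariant under permutations of $A$ and does not depend on $n$.
- **(A2)** Each voter's $m$ utilities are almost surely distinct.

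Let $\sigma_i(a)$ be the position of $a$ when voter $i$ sorts the alternatives by decreasing utility, and let $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_n)$. We write $U$ for one voter's utility for a fixed alternative, and $U_{(1)}>\dots>U_{(m)}$ for one voter's sorted utilities.

### 3.1 Positional Scoring Rules

A *social choice function*, or *rule*, $f$ picks a winner $f(\boldsymbol\sigma)\in A$. It may use randomness that is independent of the utilities given $\boldsymbol\sigma$. For $\mathbf s\in\mathbb R^m$, the PSR $f_{\mathbf s}$ picks uniformly among the alternatives that maximize

$$S_{\mathbf s}(a)=\sum_{i=1}^n s_{\sigma_i(a)}.$$

With $\mathbf 1=(1,\dots,1)$, the rule $f_{\mathbf 1}$ picks a uniformly random alternative.

Let $H\subset\mathbb R^m$ be the subspace of vectors whose entries sum to zero, and let $\operatorname{avg}(\mathbf s)$ be the mean entry of $\mathbf s$. For nonconstant $\mathbf s$, define the Euclidean unit vector

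$$\hat{\mathbf s}=\frac{\mathbf s-\operatorname{avg}(\mathbf s)\mathbf 1}{\|\mathbf s-\operatorname{avg}(\mathbf s)\mathbf 1\|}\in H.$$

For constant $\mathbf s$, put $\hat{\mathbf s}=\mathbf 0$. In both cases $f_{\mathbf s}=f_{\hat{\mathbf s}}$.

### 3.2 Social Welfare

Fix $p\in\mathbb R$. The Box-Cox transform is the strictly increasing function $\psi_p(t)=(t^p-1)/p$ on $(0,\infty)$, with $\psi_0(t)=\log t$. The *power mean welfare* of $a$ is

$$W_a=\psi_p^{-1}(Y_a),\qquad\text{where}\quad Y_a=\frac1n\sum_{i=1}^n\psi_p(u_i(a)).$$

This equals $(\frac1n\sum_i u_i(a)^p)^{1/p}$ for $p\neq0$, and the geometric mean for $p=0$. Our moment assumption is the following.

- **(A3⁻)** $\mathbb E[\psi_p(U)^2]<\infty$ and $\mathbb E[U^2]<\infty$.

Assumption A3 of [2] requires $\mathbb E[\psi_p(U)^2]<\infty$ and $\mathbb E[U^q]<\infty$ for some $q>\max\{2,p\}$, so it implies A3⁻.

**Definition 1 (Expected Social Welfare).** Let $\mathrm{ESW}_p(f)=\mathbb E[W_{f(\boldsymbol\sigma)}]$, and let $\mathrm{OPT}_n$ be its maximum over all rules on $n$ voters.

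**Definition 2 (Average-Case Optimal).** A rule $f$ is *asymptotically average-case optimal* if

$$R_n(f):=\frac{\mathrm{OPT}_n-\mathrm{ESW}_p(f)}{\mathrm{OPT}_n-\mathrm{ESW}_p(f_{\mathbf 1})}\longrightarrow0\qquad\text{as }n\to\infty.$$

## 4 Optimal Deterministic Rules

Define

$$s^*_k=\mathbb E[\psi_p(U_{(k)})],\qquad \mu=\mathbb E[\psi_p(U)],\qquad C=\psi_p^{-1}(\mu),\qquad \kappa=C^{1-p}>0.$$

These are finite by A3⁻, and $s^*_1>\dots>s^*_m$ by A2. Sorting does not change a sum, so $\operatorname{avg}(\mathbf s^*)=\mu$. We first compare $f_{\mathbf s^*}$ with arbitrary rules.

**Theorem 1.** *Fix $p\in\mathbb R$ and assume A1, A2 and A3⁻. Then*

$$0\le\mathrm{OPT}_n-\mathrm{ESW}_p(f_{\mathbf s^*})=O(1/n).$$

*If $p=1$, the difference is zero for every $n$.*

The reason is that, up to an error of $O(1/n)$, the welfare of a rule is an increasing affine function of its winner's expected $\mathbf s^*$-score (Lemma 2). Appendix A has the complete proofs.

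### 4.1 The Geometry of Optimality

The second result gives the loss of every PSR. For independent standard normal variables $g_1,\dots,g_m$, let

$$c_m=\frac{\mathbb E[\max_k g_k]}{\sqrt{m-1}}>0,\qquad \gamma=\kappa\,c_m\,\|\mathbf s^*-\mu\mathbf 1\|>0.$$

**Theorem 2.** *Fix $p\in\mathbb R$ and assume A1, A2 and A3⁻. For every $\mathbf s\in\mathbb R^m$,*

$$\Delta_p(\mathbf s):=\lim_{n\to\infty}\sqrt n\,\big(\mathrm{ESW}_p(f_{\mathbf s^*})-\mathrm{ESW}_p(f_{\mathbf s})\big)=\gamma\,\big(1-\langle\hat{\mathbf s},\hat{\mathbf s}^*\rangle\big),$$

*and $R_n(f_{\mathbf s})\to1-\langle\hat{\mathbf s},\hat{\mathbf s}^*\rangle$. Both limits are nonnegative. They vanish exactly when $\mathbf s=\alpha\mathbf s^*+\beta\mathbf 1$ for some $\alpha>0$ and $\beta\in\mathbb R$. Hence $f_{\mathbf s^*}$ is asymptotically average-case optimal, and no other PSR is.*

Theorems 1 and 2 contain Theorems 4.1 and 4.2 of [2], where uniqueness is also understood up to positive affine transformations.

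**Remark 1 (Tie-Breaking).** For nonconstant $\mathbf s$, the proofs use only that $f_{\mathbf s}$ elects some alternative of largest score. The conclusions for such $\mathbf s$ therefore hold under any tie-breaking method, even one that depends on $\boldsymbol\sigma$.

## 5 Discussion

The proof separates welfare from voting. The utility distribution and the exponent determine a direction $\hat{\mathbf s}^*$ and a scale $\gamma$. The uniformly random rankings determine a ball whose radius depends only on $m$. Each nonconstant score vector selects the boundary point in its own direction, and a nonzero linear function has only one maximizer on a ball.

*Scope.* We have treated the main theorem of [2], which concerns finite $p$. That paper has separate results on $p=\pm\infty$ and on randomized PSRs, which we do not reprove.

*Dependent Voters.* The geometric step in Lemma 3 uses only that the expected largest score has the same limit in every direction. It would be interesting to find its asymptotics for dependent voters, such as the Euclidean preferences in the experiments of [2].

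## A Proofs of the Theoretical Claims

We use two textbook facts about convergence in distribution [3, Sections 25 and 29].

- **(F1)** If $\xi_1,\xi_2,\dots$ are i.i.d. random vectors with mean zero and finite covariance matrix $\Sigma$, possibly singular, then $n^{-1/2}\sum_{i\le n}\xi_i$ converges in distribution to $N(0,\Sigma)$.
- **(F2)** If $T_n\to T$ in distribution, $h$ is continuous and real-valued, and $\sup_n\mathbb E[h(T_n)^2]<\infty$, then $\mathbb E[h(T_n)]\to\mathbb E[h(T)]$.

Throughout, $p\in\mathbb R$ is fixed and A1, A2 and A3⁻ hold.

### A.1 Linearizing the Power Mean

**Lemma 1.** *There is a constant $K$, depending only on $D$ and $p$, such that for all $n$ and all $a\in A$,*

$$\mathbb E\,\big|W_a-C-\kappa(Y_a-\mu)\big|\le K/n.$$

*If $p=1$, we may take $K=0$.*

*Proof.* The function $\phi=\psi_p^{-1}$ is smooth on its domain, an open interval containing $\mu$. It satisfies $\phi'=\phi^{1-p}$ and $\phi''=(1-p)\phi^{1-2p}$, so it is either convex or concave. In both cases its distance from its tangent at $\mu$,

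$$\rho(y)=|\phi(y)-C-\kappa(y-\mu)|,$$

is a convex function. We must bound $\mathbb E[\rho(Y_a)]$. If $p=1$, then $\rho=0$.

Jensen's inequality gives

$$\rho(Y_a)\le Z:=\frac1n\sum_{i=1}^n\rho\big(\psi_p(u_i(a))\big).$$

The terms of $Z$ are i.i.d. copies of $|U-C-\kappa(\psi_p(U)-\mu)|$. By A3⁻ they have a finite mean $\nu$ and a finite variance $v$.

By Taylor's theorem there are $\delta,L>0$ with $\rho(y)\le L(y-\mu)^2$ whenever $|y-\mu|\le\delta$. Enlarge $L$ so that $L\delta^2\ge\nu+1$. Then we always have

$$\rho(Y_a)\le L(Y_a-\mu)^2+(Z-\nu)^2.$$

Indeed, if $|Y_a-\mu|\le\delta$, the first term suffices. Otherwise the first term is at least $\nu+1$, and $\rho(Y_a)\le Z\le\nu+1+(Z-\nu)^2$. Taking expectations proves the lemma with $K=L\operatorname{Var}(\psi_p(U))+v$. ∎

### A.2 A Rule as a Vector

For a rule $f$, let $N_k$ be the number of voters who put the winner $f(\boldsymbol\sigma)$ in position $k$. Define

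$$\mathbf x_n(f)=\frac1{\sqrt n}\Big(\mathbb E[N_k]-\frac nm\Big)_{k=1}^m.$$

This vector lies in $H$ because $\sum_kN_k=n$. The winner's $\mathbf s$-score is $\sum_ks_kN_k$, so for every $\mathbf s\in\mathbb R^m$,

$$\mathbb E\big[S_{\mathbf s}(f(\boldsymbol\sigma))\big]=n\operatorname{avg}(\mathbf s)+\sqrt n\,\langle\mathbf s,\mathbf x_n(f)\rangle.\tag{1}$$

**Lemma 2.** *The rankings $\sigma_i$ are independent and uniformly distributed. For every $n$ and every rule $f$,*

$$\Big|\mathrm{ESW}_p(f)-C-\frac{\kappa}{\sqrt n}\langle\mathbf s^*,\mathbf x_n(f)\rangle\Big|\le\frac{mK}{n}.$$

*Proof.* Permuting the alternatives preserves $D$ and a voter's sorted utilities, and it can turn any ranking into any other. So a voter's ranking is uniform and independent of their sorted utilities. Voters are independent, and $u_i(a)$ is voter $i$'s $\sigma_i(a)$-th largest utility. Therefore

$$\mathbb E[\psi_p(u_i(a))\mid\boldsymbol\sigma]=s^*_{\sigma_i(a)},\qquad\text{and so}\qquad\mathbb E[Y_a\mid\boldsymbol\sigma]=S_{\mathbf s^*}(a)/n.$$

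Given $\boldsymbol\sigma$, the winner $w=f(\boldsymbol\sigma)$ is independent of the utilities. Hence, by (1),

$$\mathbb E[Y_w]=\mathbb E[S_{\mathbf s^*}(w)]/n=\mu+\langle\mathbf s^*,\mathbf x_n(f)\rangle/\sqrt n.$$

Finally, $|W_w-C-\kappa(Y_w-\mu)|\le\sum_{a\in A}|W_a-C-\kappa(Y_a-\mu)|$. Take expectations and apply Lemma 1. ∎

*Proof of Theorem 1.* By (1), $f_{\mathbf s^*}$ maximizes $\langle\mathbf s^*,\mathbf x_n(f)\rangle$ over all rules $f$. Lemma 2 then gives $\mathrm{ESW}_p(f)\le\mathrm{ESW}_p(f_{\mathbf s^*})+2mK/n$ for every $f$, with $K=0$ when $p=1$. ∎

### A.3 Where Do Scoring Rules Land?

**Lemma 3.** *For every $\mathbf s\in\mathbb R^m$, we have $\mathbf x_n(f_{\mathbf s})\to c_m\hat{\mathbf s}$.*

*Proof.* Write $\mathbf x_n=\mathbf x_n(f_{\mathbf s})$. If $\mathbf s$ is constant, the winner is uniform and independent of $\boldsymbol\sigma$, so $\mathbf x_n=\mathbf 0$. Assume from now on that $\mathbf s$ is not constant.

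**The largest score has the same limit in every direction.** Let $\mathbf t\in H$ be a unit vector. The points $(t_{\sigma_i(a)})_{a\in A}$ awarded by one voter are a uniformly random permutation of the entries of $\mathbf t$. We have $\sum_kt_k=0$, $\sum_kt_k^2=1$ and $\sum_{k\ne l}t_kt_l=-1$. So the points have means $0$, variances $1/m$ and covariances $-1/(m(m-1))$, whatever $\mathbf t$ is.

These are also the means, variances and covariances of the Gaussian vector

$$G=\frac{(g_a-\bar g)_{a\in A}}{\sqrt{m-1}},$$

where the $g_a$ are independent standard normals with average $\bar g$. By F1, the vector $T_n=n^{-1/2}(S_{\mathbf t}(a))_{a\in A}$ converges in distribution to $G$. Moreover, $\mathbb E[(\max_aT_{n,a})^2]\le\mathbb E\|T_n\|^2=1$. Hence $M_n(\mathbf t):=\mathbb E[\max_aT_{n,a}]$ is at most $1$, and F2 gives

$$M_n(\mathbf t)\to\mathbb E[\max_aG_a]=c_m.\tag{2}$$

**This determines the limit of $\mathbf x_n$.** The winner's $\mathbf t$-score is at most the largest $\mathbf t$-score, and the two are equal when $\mathbf t=\hat{\mathbf s}$. By (1),

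$$\langle\mathbf t,\mathbf x_n\rangle\le M_n(\mathbf t)\quad\text{for all unit }\mathbf t\in H,\qquad\langle\hat{\mathbf s},\mathbf x_n\rangle=M_n(\hat{\mathbf s}).\tag{3}$$

The norm of a vector in $H$ is its largest inner product with a unit vector of $H$, so $\|\mathbf x_n\|\le1$. Let $\mathbf x\in H$ be any limit point of this bounded sequence. For each fixed $\mathbf t$, pass to the limit in (3) using (2). This gives $\|\mathbf x\|\le c_m$ and $\langle\hat{\mathbf s},\mathbf x\rangle=c_m$. Therefore

$$\|\mathbf x-c_m\hat{\mathbf s}\|^2=\|\mathbf x\|^2-c_m^2\le0.$$

So $c_m\hat{\mathbf s}$ is the only limit point, and $\mathbf x_n$ converges to it. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, and because $\hat{\mathbf s}$ is orthogonal to $\mathbf 1$,

$$\sqrt n\,\big(\mathrm{ESW}_p(f_{\mathbf s})-C\big)\to\kappa c_m\langle\mathbf s^*,\hat{\mathbf s}\rangle=\gamma\,\langle\hat{\mathbf s}^*,\hat{\mathbf s}\rangle.$$

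For $\mathbf s=\mathbf s^*$ this limit is $\gamma$, and subtracting gives the formula for $\Delta_p(\mathbf s)$.

By Theorem 1, $\sqrt n\,(\mathrm{OPT}_n-\mathrm{ESW}_p(f_{\mathbf s}))$ also tends to $\Delta_p(\mathbf s)$. Since $\Delta_p(\mathbf 1)=\gamma>0$, we get

$$R_n(f_{\mathbf s})\to\Delta_p(\mathbf s)/\gamma=1-\langle\hat{\mathbf s},\hat{\mathbf s}^*\rangle.$$

By Cauchy–Schwarz, $\langle\hat{\mathbf s},\hat{\mathbf s}^*\rangle\le1$, with equality exactly when $\hat{\mathbf s}=\hat{\mathbf s}^*$. This holds exactly when $\mathbf s=\alpha\mathbf s^*+\beta\mathbf 1$ for some $\alpha>0$ and $\beta\in\mathbb R$. ∎
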